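# On the Mixed 0-1 Knapsack Set with Several GUB Constraints and Its Network Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Dai proved that coefficient strengthening (CS) inequalities describe the convex hull of the mixed 0-1 knapsack set with bounded continuous variables and one generalized upper bound (GUB) constraint. Their set models a single arc with a choice of capacity modules. We consider the same model on a directed single-source network, with one GUB constraint per arc and one bounded variable for the delivered amount of each commodity. We first introduce interval inequalities and prove that they describe the convex hull for rings of any length. The smallest ring gives the mixed knapsack set with two disjoint GUB constraints, for which we also characterize the facet-defining interval inequalities. We then separate the inequalities exactly, by one minimum cut computation for rings and in near-linear time for two GUB constraints. Finally, we show that subnetworks of rings glued at the source are the only networks for which the nonzero continuous coefficients of each inequality can always be taken equal. For every other network, and in particular for the knapsack set with three GUB constraints, any distinct positive integers occur as coefficients of continuous variables in a facet of a suitable instance.

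**Keywords:** Coefficient strengthening · Convex hull · GUB constraint · Mixed 0-1 knapsack polytope · Network design · Separation algorithm

## 1 Introduction

Let $D=(V,E)$ be a digraph with root $r$, in which parallel arcs are allowed. Arc $e$ has a preinstalled capacity $b_e\ge0$ and $n_e\ge 0$ modules of sizes $a_{ei}>0$. Its capacity is
$$\kappa_e(x)=b_e+\sum_{i=1}^{n_e}a_{ei}x_{ei}.$$
Each commodity $j\in M:=\{1,\dots,m\}$ has a sink in $V\setminus\{r\}$ and a demand $u_j>0$. For a node set $W$, let $M(W)$ be the commodities with sink in $W$, and let $\delta^-(W)$ be the arcs entering $W$. With $n=\sum_e n_e$, we study the set $X(D)$ of all $(x,y)\in\{0,1\}^n\times\mathbb R^m_+$ that satisfy $y\le u$, the mixed knapsack constraints
$$\sum_{j\in M(W)}y_j\le\sum_{e\in\delta^-(W)}\kappa_e(x),\qquad W\subseteq V\setminus\{r\},\tag{1}$$
and the GUB constraints
$$\sum_{i=1}^{n_e}x_{ei}\le1,\qquad e\in E.\tag{2}$$
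By Gale's theorem [4], (1) holds exactly when the amounts $y_j$ can be sent simultaneously from $r$ to their sinks. So $X(D)$ is the feasible set of single-source network design with discrete capacities and partial service, with the arc flows projected out. If $D=D_k$ consists of $k$ parallel arcs, then $X(D_k)$ is the mixed 0-1 knapsack set with $k$ disjoint GUB constraints.

Chen and Dai [1] treated the case of one arc. They showed that $\operatorname{conv}(X(D_1))$ is described by the initial constraints and the CS inequalities
$$\sum_{j\in S}y_j\le b+\sum_{e\in E}\sum_{i=1}^{n_e}\min\{a_{ei},b_S\}\,x_{ei},\qquad S\subseteq M,\quad b_S:=\sum_{j\in S}u_j-b>0,\tag{3}$$
where $b=\sum_e b_e$. They also separated these inequalities in $\mathcal O(\min\{n(m+n),\,n+m\log m\})$ time. Inequalities (3) are valid for every $X(D_k)$, but they no longer suffice when $k\geq 2$.

A closely related set is the continuous knapsack set, in which general integer variables replace the GUB groups. Magnanti et al. [9] described the convex hull of the arc set with one integer variable. Dash et al. [2] proved that, with two integer variables, the continuous variables have coefficients 0 or 1 in every facet after scaling, and they gave a counterexample with three. Wolsey and Yaman [15] obtained the 0-1 property for divisible capacities. In these sets the capacities offered by one variable form an arithmetic progression, whereas our module sizes are arbitrary. Valid inequalities for knapsack and flow sets with several GUB constraints go back to Wolsey [14]. Recently, Qian et al. [10] described the convex hull of $\{w\ge f(a^\top x)\}$ for concave $f$ and binary $x$ under disjoint GUB constraints. Our flows are bounded from *above* by concave functions of capacity, so that result does not apply.

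This paper determines the networks to which the theorem of [1] extends. The *ring* $R_K$ has nodes $r,1,\dots,K$, *forward* arcs $e_p=(p-1,p)$ and *backward* arcs $f_q=(q+1,q)$ for $1\le p,q\le K$. Here both $0$ and $K+1$ stand for $r$, so $R_1=D_2$. The two directions have separate capacities. A *bouquet* is obtained by gluing subdigraphs of rings at their roots. We prove the following.

* For every bouquet and all data, an explicit family of inequalities with 0-1 coefficients on $y$ describes $\operatorname{conv}(X(D))$, together with the bounds and (2) (Theorem 1). The number of GUB constraints is unrestricted, and one arc gives the theorem of [1].
* This family can be separated in strongly polynomial time, and in near-linear time for $D_2$ (Theorem 2).
* If $D$ is not a bouquet, any distinct positive integers occur as coefficients of $y$ in a facet, for suitable data (Theorem 3).

We also show that, for any number of parallel arcs, the CS inequalities approximate the convex hull within the sharp factor $3/4$ (Proposition 2).

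Several ideas behind Theorem 1 are known. Shapley [11] showed that arcs in series are complements and arcs in parallel are substitutes. This suggests the monotone rounding of Lemma 3, which is the staircase construction used for Monge transportation problems [7] and for envelopes of lattice submodular functions [6]. The use of one decomposition for many functions is the principle of inclusion certificates [13]; see also [16]. Lemma 2 is a flow version of the fact that polymatroids add when their rank functions add [3]. To our knowledge, the resulting hull description and the classification of networks are new.

Section 2 gives the polyhedral description and Section 3 solves the separation problem. Section 4 treats three or more GUB constraints and general networks.

**Assumptions and notations.** All data are rational, and modules are indexed so that $a_{e1}\le\dots\le a_{en_e}$. Paths are directed and simple. Throughout, every node and arc of $D$ is assumed to lie on a path starting at $r$, since other arcs are never needed to deliver flow. We put $a_{e0}=0$ and use $x_{e0}$ as an abbreviation for $1-\sum_{i\ge1}x_{ei}$. Let
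$$\Delta=\{x\in\mathbb R^n: x_{ei}\ge0,\ e\in E,\ 0\le i\le n_e\}.$$
A binary point of $\Delta$ is called a *design*. It selects one index $i\in\{0,\dots,n_e\}$ on each arc. We write $w(S)=\sum_{j\in S}w_j$ and $t^+=\max\{t,0\}$. The total length of a finite union of intervals $J$ is $|J|$.

## 2 Polyhedral description

We first derive the interval inequalities and decide when they define facets of $\operatorname{conv}(X(D_2))$. We then prove that they describe the convex hull for all bouquets.

For any network, any design $x$ and any $S\subseteq M$, define
$$\rho_x(S)=\min_{W\subseteq V\setminus\{r\}}\Big\{\sum_{e\in\delta^-(W)}\kappa_e(x)+u(S\setminus M(W))\Big\}.$$
By (1) and $0\le y\le u$, every $(x,y)\in X(D)$ satisfies $y(S)\le\rho_x(S)$.

Now let $D=R_K$ and fix $S\subseteq M$. Lay the demands of $S$ along $[0,u(S)]$ in ring order, so that those of node $p$ end at $L_p=u(S\cap M(\{1,\dots,p\}))$, with $L_0=0$. For $i,l\ge0$, put
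$$\alpha_{pi}=L_{p-1}+b_{e_p}+a_{e_pi},\qquad \gamma_{ql}=L_q-b_{f_q}-a_{f_ql},$$
and define
$$F_p(t,x)=\sum_{i\ge0:\ \alpha_{pi}\le t}x_{e_pi},\qquad G_q(t,x)=\sum_{l\ge0:\ \gamma_{ql}\ge t}x_{f_ql}.$$
Choose pairwise disjoint sets $J_{pq}\subseteq[0,u(S)]$ for $1\le p,q\le K$, each a finite and possibly empty union of intervals. The associated *interval inequality* is
$$y(S)+\sum_{p,q}\int_{J_{pq}}\big(F_p(t,x)+G_q(t,x)-1\big)\,dt\le u(S).\tag{4}$$
It is linear in $(x,y)$, and the coefficients of $x$ are sums of interval lengths.

For a fixed $x\in\Delta$, the largest value of the sum of integrals in (4) is
$$\Phi_S(x)=\int_0^{u(S)}\Big(\max_pF_p(t,x)+\max_qG_q(t,x)-1\Big)^+dt.\tag{5}$$
To attain it, cut $[0,u(S)]$ at the points $\alpha_{pi}$ and $\gamma_{ql}$. All the functions $F_p$ and $G_q$ are constant on each open piece. If the integrand of (5) is positive on a piece, put that piece in $J_{pq}$ for a maximizing pair $(p,q)$. The pieces do not depend on $x$, so finitely many inequalities (4) imply all the others on $\Delta$.

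**Lemma 1.** *Let $D=R_K$. Then $\Phi_S(x)=u(S)-\rho_x(S)$ for every design $x$ and every $S\subseteq M$. Consequently, (4) is valid for $X(D)$.*

*Proof.* Let
$$\alpha=\min_p\{L_{p-1}+\kappa_{e_p}(x)\}\ge0,\qquad \gamma=\max_q\{L_q-\kappa_{f_q}(x)\}\le u(S).$$
The integrand of (5) is 1 if $\alpha\le t\le\gamma$ and 0 otherwise. Hence $\Phi_S(x)=(\gamma-\alpha)^+$.

A nonempty set $W$ with smallest node $p$ and largest node $q$ is entered by $e_p$ and $f_q$. These are the only arcs entering $\{p,\dots,q\}\supseteq W$. So the minimum defining $\rho_x(S)$ is attained by an interval of nodes or by $\varnothing$, and
$$u(S)-\rho_x(S)=\max_{p\le q}\big(L_q-L_{p-1}-\kappa_{e_p}(x)-\kappa_{f_q}(x)\big)^+.$$
Pairs with $p>q$ would contribute zero, because then $L_q\le L_{p-1}$. The maximum therefore equals $(\gamma-\alpha)^+$. Validity follows from $y(S)\le\rho_x(S)$. □

**Remark 1.** For the knapsack set with two GUB constraints ($K=1$), write the knapsack constraint as
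$$y(M)\le b+\sum_{i=1}^{n_1}a_ix_i+\sum_{l=1}^{n_2}c_lz_l.$$
After shifting $t$ by $b_{e_1}$, the points $\alpha_{1i}$ and $\gamma_{1l}$ become $a_i$ and $b_S-c_l$. On $\Delta$, the integrand of (4) is nonpositive outside $[0,b_S]$. Apart from $y\le u$, we thus need only the inequalities
$$y(S)\le u(S)-|J|+\sum_{i=1}^{n_1}\big|J\cap[0,a_i]\big|\,x_i+\sum_{l=1}^{n_2}\big|J\cap[b_S-c_l,b_S]\big|\,z_l\tag{6}$$
with $b_S>0$ and $J\subseteq[0,b_S]$. The choice $J=[0,b_S]$ gives the CS inequality (3). If $n_2=0$, the integrand is nonnegative on $[0,b_S]$, so this choice is always the strongest. Theorem 1 below then reduces to the theorem of [1]. For $K>1$, assigning different ranges of $t$ to different constraints is in the spirit of mixing [5].

To state the facet condition for (6), let $h(t)=|J\cap(-\infty,t]|$. Let $\Gamma$ be the bipartite graph with left nodes $0,\dots,n_1$ and right nodes $0,\dots,n_2$ in which $(i,l)$ is an edge if
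$$h(b_S-c_l)-h(a_i)=(b_S-c_l-a_i)^+.$$

**Proposition 1.** *Let $n\ge1$, $b_S>0$ and $J\subseteq[0,b_S]$. Inequality (6) defines a facet of $\operatorname{conv}(X(D_2))$ if and only if all of the following hold:*

(i) *$\Gamma$ is connected;*

(ii) *$S$ is a singleton, or some edge $(i,l)$ has $0<b+a_i+c_l<u(S)$;*

(iii) *$S=M$, or some edge $(i,l)$ has $b+a_i+c_l>u(S)$.*

*Proof.* The polytope is full-dimensional, since it contains $\Delta\times\{0\}$ and some design has positive capacity. At the design $(i,l)$, the right-hand side of (6) is $u(S)-h(b_S-c_l)+h(a_i)$. The largest feasible value of $y(S)$ is $u(S)-(b_S-c_l-a_i)^+$. So a feasible point is tight exactly when its design is an edge of $\Gamma$ and
$$y(S)=\min\{u(S),\,b+a_i+c_l\}.$$

If (i) fails, take a component with left nodes $I$ and right nodes $I'$. All tight points satisfy $\sum_{i\in I}x_i=\sum_{l\in I'}z_l$, while some design violates this equation. If (ii) fails, all tight points have $y(S)\in\{0,u(S)\}$, and so satisfy $y_j/u_j=y_{j'}/u_{j'}$ for distinct $j,j'\in S$. If (iii) fails, all tight points have $y_j=0$ for $j\notin S$. None of these equations is a multiple of the equality form of (6). Hence the conditions are necessary.

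Conversely, assume (i)–(iii). Consider an equation satisfied by all tight points, with coefficient vector $d$ on $y$. At the edge given by (iii), each $y_j$ with $j\notin S$ can be raised from zero, so $d_j=0$. At the edge given by (ii), flow can be shifted between any two members of $S$, so $d$ is constant on $S$. After subtracting a multiple of (6), the equation can be written as $\sum_{i\ge0}\xi_ix_i=\sum_{l\ge0}\xi'_lz_l$. Then $\xi_i=\xi'_l$ on every edge. By (i), all these coefficients are equal, and the equation is an identity. □

**Example 1.** Let $m=1$, $b=0$, $u_1=2\nu+1$, and $a_i=c_i=2i$ for $i=1,\dots,\nu$. Obtain $J$ from $[0,2\nu+1]$ by deleting any subfamily of the $\nu$ intervals $(2i-1,2i)$. Place left node $i$ at the even point $a_i$ and right node $l$ at the odd point $u_1-c_l$.

Each component of $J$ starts at a left node and ends at a right node. The first is adjacent to all right nodes in the component, and the second to all left nodes in it. The two ends of each deleted interval are also adjacent. So $\Gamma$ is connected, and we obtain $2^\nu$ distinct facets. Only one of them is a CS inequality.

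The hull description rests on two more lemmas. The first holds for every network.

**Lemma 2.** *Let $\bar x=\sum_s\lambda_sx^s$ be a convex combination of designs with all $\lambda_s>0$, and let $\bar y\ge0$. If $\bar y(S)\le\sum_s\lambda_s\rho_{x^s}(S)$ for all $S\subseteq M$, then $(\bar x,\bar y)\in\operatorname{conv}(X(D))$.*

*Proof.* Build a network $H$ as follows. For each $s$, take a copy of $D$ with capacities $\lambda_s\kappa_e(x^s)$, and identify the roots of all copies. Add a node for each $j\in M$ and one terminal node. Join the sink of $j$ in copy $s$ to node $j$ by an arc of capacity $\lambda_su_j$. Join node $j$ to the terminal by an arc of capacity $\bar y_j$.

Consider a cut whose terminal side contains the commodity nodes $S$ and the nodes $W_s$ of copy $s$. Its capacity is
$$\bar y(M\setminus S)+\sum_s\lambda_s\Big(\sum_{e\in\delta^-(W_s)}\kappa_e(x^s)+u(S\setminus M(W_s))\Big).$$
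The minimum cut capacity is therefore
$$\bar y(M)-\max_{S\subseteq M}\Big\{\bar y(S)-\sum_s\lambda_s\rho_{x^s}(S)\Big\}.\tag{7}$$
Under the hypothesis this equals $\bar y(M)$, so some flow saturates all arcs into the terminal. Let $\lambda_sy^s_j$ be its value on the arc from copy $s$ to node $j$. Then $(x^s,y^s)\in X(D)$ for each $s$, and $\sum_s\lambda_sy^s=\bar y$. □

In general, a decomposition of $\bar x$ that is best for one set $S$ need not be best for another. On a ring, one decomposition is best for all of them.

**Lemma 3.** *Let $D=R_K$ and $\bar x\in\Delta$. There is a convex combination $\bar x=\sum_s\lambda_sx^s$ of at most $n+1$ designs such that $\Phi_S(\bar x)=\sum_s\lambda_s\Phi_S(x^s)$ for all $S\subseteq M$.*

*Proof.* For $\omega\in(0,1)$, define a design $x(\omega)$. On a forward arc $e$, select the index $i$ with
$$\sum_{i'<i}\bar x_{ei'}<\omega\le\sum_{i'\le i}\bar x_{ei'},$$
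where the sums start at $i'=0$. On a backward arc, apply the same rule to $1-\omega$. Then $\int_0^1x(\omega)\,d\omega=\bar x$. The selection on arc $e$ changes at most $n_e$ times. So, up to finitely many points, $(0,1)$ splits into at most $n+1$ open intervals on which $x(\omega)$ is constant. Their lengths are the $\lambda_s$, and their designs are the $x^s$. This construction does not involve $S$.

Fix $S$ and $t$. The numbers $\alpha_{pi}$ are nondecreasing in $i$, and the numbers $\gamma_{ql}$ are nonincreasing in $l$. Hence
$$F_p(t,x(\omega))=1\iff\omega\le F_p(t,\bar x),\qquad G_q(t,x(\omega))=1\iff1-\omega\le G_q(t,\bar x).$$
The integrand of (5) at $x(\omega)$ is thus 1 if
$$1-\max_qG_q(t,\bar x)\le\omega\le\max_pF_p(t,\bar x),$$
and 0 otherwise. Its integral over $\omega$ is the integrand of (5) at $\bar x$. Integrating over $t$ completes the proof. □

We can now prove the main result of this section.

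**Theorem 1.** *For every $K\geq 1$ and all data, $\operatorname{conv}(X(R_K))$ is described by $x\ge0$, $0\le y\le u$, the GUB constraints (2) and the interval inequalities (4). For $K=1$, inequalities (6) may replace (4). For a bouquet, the convex hull is described by the union of these systems over its rings, where a missing arc has $b_e=n_e=0$.*

*Proof.* The inequalities are valid by Lemma 1. Let $(\bar x,\bar y)$ satisfy all of them, and decompose $\bar x$ as in Lemma 3. For every $S\subseteq M$, the strongest inequality (4) and Lemmas 3 and 1 give
$$\bar y(S)\le u(S)-\Phi_S(\bar x)=\sum_s\lambda_s\big(u(S)-\Phi_S(x^s)\big)=\sum_s\lambda_s\rho_{x^s}(S).$$
By Lemma 2, $(\bar x,\bar y)\in\operatorname{conv}(X(R_K))$. The statement for $K=1$ follows from Remark 1.

In a bouquet, each constraint (1) is a sum of such constraints for the individual rings. So $X(D)$ is the Cartesian product of the sets of its rings, and its convex hull is the product of their convex hulls. □

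## 3 Separation problem

The bounds and GUB constraints can be checked directly, and the rings of a bouquet can be treated one at a time. So let $D=R_K$, $\bar x\in\Delta$ and $0\le\bar y\le u$. By Lemmas 1 and 3, the largest violation of an interval inequality with a given set $S$ is
$$\operatorname{viol}(S)=\bar y(S)+\Phi_S(\bar x)-u(S)=\bar y(S)-\sum_s\lambda_s\rho_{x^s}(S).$$
This justifies the following procedure.

**Algorithm 1: Separation of the interval inequalities**

1. Compute the decomposition of $\bar x$ from Lemma 3.
2. Find a set $S\subseteq M$ that maximizes $\operatorname{viol}(S)$.
3. If $\operatorname{viol}(S)\le0$, report that $(\bar x,\bar y)\in\operatorname{conv}(X(D))$. Otherwise, construct the sets $J_{pq}$ as described after (5) and return inequality (4).

**Theorem 2.** *For $R_K$, a most violated interval inequality can be found in strongly polynomial time, using one minimum cut computation in a network with $\mathcal O((n+1)(K+m))$ arcs. For $K=1$, with the modules of each arc given in sorted order, it can be found in $\mathcal O((n+m)\log(2+\min\{m,n\}))$ time.*

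*Proof.* Steps 1 and 3 sort $\mathcal O(n+K)$ numbers and inspect the $2K$ arcs on each resulting interval. By (7), Step 2 is solved by a minimum cut in the network $H$ of Lemma 2. That network has at most $n+1$ copies of $R_K$. This proves the first claim.

Let $K=1$. Steps 1 and 3 then merge two sorted lists and take $\mathcal O(n+m)$ time. For Step 2 we use nested threshold sets, as in [1]. Let $w_s$ be the total capacity of design $x^s$. Then
$$\operatorname{viol}(S)=\bar y(S)-\psi(u(S)),\qquad \psi(t)=\sum_s\lambda_s\min\{t,w_s\}.$$
Number the designs $1,2,\dots$ by nondecreasing $w_s$. Then $\psi(t)=\min_{h\ge0}\{\eta_h+\sigma_ht\}$, where $\eta_h=\sum_{s\le h}\lambda_sw_s$ and $\sigma_h=\sum_{s>h}\lambda_s$. Exchanging the maxima over $S$ and $h$ gives
$$\max_S\operatorname{viol}(S)=\max_h\{\bar y(T_h)-\sigma_hu(T_h)-\eta_h\},\qquad T_h=\{j:\bar y_j/u_j>\sigma_h\}.$$
For a maximizing $h$, the set $T_h$ maximizes $\operatorname{viol}$.

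If $n\le m$, sort the $w_s$ and locate each ratio $\bar y_j/u_j$ among the $\sigma_h$ by binary search. Prefix sums then give all $\bar y(T_h)$ and $u(T_h)$. This takes $\mathcal O((n+m)\log(2+n))$ time.

If $m<n$, sort the ratios in nonincreasing order instead. Every $T_h$ is one of the prefixes $P_0,\dots,P_m$ of this order. Locate each $w_s$ among $u(P_0)<\dots<u(P_m)$ by binary search. Prefix sums then give all $\psi(u(P_i))$, and hence all $\operatorname{viol}(P_i)$. This takes $\mathcal O((n+m)\log(2+m))$ time. □

## 4 Three GUB constraints and general networks

We now show that bouquets are the only networks that always have a description with the coefficient structure of Theorem 1. We first construct facets for three parallel arcs. We then find a copy of that polytope as a face in every network that is not a bouquet.

**Lemma 4.** *Let $m\ge2$ and let $d_1>\dots>d_m>0$ be integers. There is an instance of $X(D_3)$ with $3m-4$ modules per arc whose convex hull is full-dimensional and has a facet $d^\top y\le\ell(x)$, with $\ell$ affine.*

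*Proof.* For $d'\in\mathbb R^m$, put $d'_{m+1}=0$, $\theta_j(d')=d'_j-d'_{j+1}$, and
$$\varphi_{d'}(w)=d'_1w-\sum_{j=1}^m\theta_j(d')\,(w-2j)^+.$$
Let $\tau_j=1/\theta_j(d)\in(0,1]$.

*Step 1: six numbers that fix one ratio.* For each $g=1,\dots,m-1$, assign a number $t_g(\pi)$ to each permutation $\pi$ of $\{1,2,3\}$:

* the three even permutations receive $2g-\tau_g$, $\ 2g+\tau_g+\tau_{g+1}$ and $2g+2$;
* the three odd permutations receive $2g$, $\ 2g$ and $2g+2+\tau_{g+1}$.

Both triples have the same sum. So $\sum_\pi\operatorname{sgn}(\pi)f(t_g(\pi))=0$ for every affine function $f$.

All six numbers lie in $[2g-1,2g+3]$. On this interval, $\varphi_{d'}$ differs by an affine function from
$$-\theta_g(d')(2g-w)^+-\theta_{g+1}(d')(w-2g-2)^+.$$
Only $2g-\tau_g$ lies below $2g$, and only $2g+2+\tau_{g+1}$ lies above $2g+2$. Therefore
$$\sum_\pi\operatorname{sgn}(\pi)\,\varphi_{d'}(t_g(\pi))=\theta_{g+1}(d')\tau_{g+1}-\theta_g(d')\tau_g.\tag{8}$$
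For $d'=d$, the right-hand side is zero.

*Step 2: distributing the numbers over the arcs.* Each of the arcs $h=1,2,3$ will have the options $o=(g,i)$, where $1\le g\le m-1$ and $1\le i\le3$. Call a triple of options *balanced* if it has the form
$$\big((g,\pi(1)),\,(g,\pi(2)),\,(g,\pi(3))\big)$$
for some $g$ and some permutation $\pi$.

Each condition $\pi(h)=i$ holds for exactly one even and one odd permutation. Moreover, each even permutation agrees with each odd permutation in one position. So the linear relations among the six permutation matrices are exactly the multiples of $\operatorname{sgn}$. It follows that every function of $\pi$ with zero signed sum can be written as $\sum_h\xi_{h,\pi(h)}$.

Let $\chi(w)=\varphi_d(w)-w/2$. By Step 1, both $t_g(\pi)$ and $\chi(t_g(\pi))$ have zero signed sum. Hence there are rationals $\eta_{ho}$ and $\mu_{ho}$ with
$$\sum_h\eta_{h,(g,\pi(h))}=t_g(\pi),\qquad\sum_h\mu_{h,(g,\pi(h))}=\chi(t_g(\pi))\qquad\text{for all }g,\pi.$$

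*Step 3: controlling the other triples.* Give the options the labels
$$\zeta_{(g,1)}=10^g,\qquad\zeta_{(g,2)}=2\cdot10^g,\qquad\zeta_{(g,3)}=-3\cdot10^g.$$
The labels of a triple sum to zero exactly when the triple is balanced. Indeed, if the largest $g$ in the triple occurs once or twice, it contributes a nonzero multiple of $10^g$. The other labels contribute at most $6\cdot10^{g-1}$ in absolute value. If it occurs three times, a zero sum requires each of $1,2,-3$ once.

Put $w_{ho}=\Lambda\zeta_o+\eta_{ho}$. The function $\chi$ has slope $d_1-1/2>0$ for $w<2$ and slope $-1/2$ for $w>2m$. Thus $\chi(w)\to-\infty$ as $|w|\to\infty$. For a sufficiently large integer $\Lambda$, we therefore have
$$\chi(w_{1o_1}+w_{2o_2}+w_{3o_3})\le\mu_{1o_1}+\mu_{2o_2}+\mu_{3o_3}\tag{9}$$
for all triples, with equality for the balanced ones. We also take $\Lambda$ large enough that the numbers $w_{ho}$ are distinct for each fixed $h$.

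*Step 4: the instance and the facet.* Choose an integer $B>\max_{h,o}|w_{ho}|$. Let option $o$ give arc $h$ the capacity $B+w_{ho}$. The smallest of these capacities is the preinstalled one, and the other $3m-4$ are realized by modules. Write $x_{ho}$ for the indicator of option $o$ on arc $h$. Set $u_1=3B+2$ and $u_j=2$ for $j\ge2$. Every design has positive capacity, so the convex hull is full-dimensional.

Consider a design of total capacity $3B+w$. Since $d$ is positive and decreasing, $d^\top y$ is maximized by the greedy vector $y(w)$ given by
$$y_1(w)=3B+w-(w-2)^+,\qquad y_j(w)=(w-2j+2)^+-(w-2j)^+\quad(j\ge2).$$
For every $d'$ we have $d'^\top y(w)=3Bd'_1+\varphi_{d'}(w)$. So (9) shows that
$$d^\top y\le3Bd_1+\sum_{h,o}\big(\mu_{ho}+w_{ho}/2\big)x_{ho}\tag{10}$$
is valid. It is tight at each point $P_{g\pi}$ formed by the balanced design $(g,\pi)$ and the vector $y(t_g(\pi))$.

By linear programming duality, (10) is a positive combination of facet-defining inequalities $d'^\top y\le\ell'(x)$. Each of them is tight at all points $P_{g\pi}$. Fix one of them and fix $g$. Add the six equations at the points $P_{g\pi}$ with signs $\operatorname{sgn}(\pi)$. The constants cancel. So do the terms in $x$, because on each arc the option $(g,i)$ is used by one even and one odd permutation. By (8),
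$$\theta_g(d')\tau_g=\theta_{g+1}(d')\tau_{g+1},\qquad g=1,\dots,m-1.$$
Thus $\theta(d')$ is a multiple of $\theta(d)$, and so $d'$ is a multiple of $d$. The vectors $d'$ combine to $d$, so at least one of them is a positive multiple of $d$. □

A *tripod* at a node $v\ne r$ consists of $s\in\{1,2,3\}$ distinct $r$–$v$ paths that pairwise share only the nodes $r$ and $v$, together with $3-s$ distinct arcs that leave $v$ and whose heads lie on none of these paths.

**Lemma 5.** *If $D$ has no tripod, then $D$ is a bouquet.*

*Proof.* Call a path that starts at $r$ and has at least one arc a *route*. There is no tripod with $s=1$, so at most one arc extends a given route to a longer route. Hence distinct maximal routes have distinct first arcs. By our standing assumption, $D$ is the union of its maximal routes. Say that two routes *meet* if they share a node other than $r$.

Let $P=(r,v_1,\dots,v_K)$ be a maximal route. No arc leads from a node $v_t$ to a node outside $P$. For $t<K$, such an arc would be a second extension of $(r,\dots,v_t)$. For $t=K$, it would contradict maximality.

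Let $Q\ne P$ be a maximal route that meets $P$. By the previous paragraph, $Q$ visits some nodes $w_1,\dots,w_h$ outside $P$, where $h\geq 0$, and then only nodes $v_{t_1},v_{t_2},\dots$ of $P$. We claim that
$$t_i=K+1-i\quad\text{for all }i.\tag{11}$$
Otherwise, take the first $i$ that violates (11). Since $Q$ is simple, $t:=t_i<K+1-i$. The initial segments of $P$ and $Q$ that end at $v_t$ share only $r$ and $v_t$, and neither contains $v_{t+1}$. Together with the arc of $P$ from $v_t$ to $v_{t+1}$, they form a tripod with $s=2$. This proves (11).

Consequently, $P\cup Q$ is a subdigraph of the ring with node order $v_1,\dots,v_K,w_h,\dots,w_1$. The arcs of $P$ are forward and those of $Q$ are backward.

Suppose that a third maximal route $Q'$ meets $P$. By (11), it first meets $P$ at $v_K$, so it also meets $Q$. Applying (11) to $Q$ and $Q'$ shows that $Q'$ first meets $Q$ at the last node of $Q$, which lies on $P$. So $Q'$ does not meet $Q$ before reaching $v_K$. The initial segments of $P$, $Q$ and $Q'$ that end at $v_K$ then form a tripod with $s=3$, a contradiction.

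Each maximal route therefore meets at most one other, and $D$ is a bouquet. □

**Theorem 3.** *Suppose that $D$ is not a bouquet. Let $m\ge2$ and let $d_1>\dots>d_m>0$ be integers. There is an instance on $D$, with at most $m+2$ commodities and with modules on only three arcs, whose convex hull is full-dimensional and has a facet in which $y_1,\dots,y_m$ have the coefficients $d_1,\dots,d_m$.*

*Consequently, the following are equivalent for a network $D$:*

(a) *$D$ is a bouquet;*

(b) *for all data, $\operatorname{conv}(X(D))$ has a linear description in which the nonzero coefficients of $y$ within each inequality are equal.*

*Proof.* By Lemma 5, $D$ has a tripod with $s$ paths at some node $v$. Number the last arcs of its paths $1,\dots,s$, and its outgoing arcs $s+1,\dots,3$. Take the instance of $X(D_3)$ from Lemma 4. Let $C_{ho}=B+w_{ho}$ be its capacities and let $T=2B$, so that $0<C_{ho}<T$.

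In $D$, let option $o$ give arc $h$ the capacity
$$\begin{cases}C_{1o}+(3-s)T&\text{if }h=1,\\ C_{ho}&\text{if }2\le h\le s,\\ T-C_{ho}&\text{if }h>s.\end{cases}$$
Give the remaining arcs of the paths the fixed capacity $3T$, and give all other arcs capacity zero. Place the commodities $1,\dots,m$ of Lemma 4 at $v$. At each node $w$ that is the head of an outgoing arc of the tripod, place one extra commodity of demand $2T$. In every design each commodity can receive a positive amount, so $\operatorname{conv}(X(D))$ is full-dimensional.

Consider the face on which (1) is tight for all these sets $W=\{w\}$. On this face, the extra commodities saturate the outgoing arcs, so their amounts are affine functions of $x$. The flow condition on the other commodities becomes
$$\sum_{j=1}^my_j+\sum_{h>s}(T-C_{ho_h})\le(3-s)T+\sum_{h\le s}C_{ho_h},$$
that is, $\sum_{j=1}^my_j\le C_{1o_1}+C_{2o_2}+C_{3o_3}$.

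The face is thus the image of $\operatorname{conv}(X(D_3))$ under an injective affine map. This map keeps $y_1,\dots,y_m$, and its other coordinates depend only on $x$. Substituting the map into the facet-defining inequalities of $\operatorname{conv}(X(D))$ gives a linear description of $\operatorname{conv}(X(D_3))$. That description contains a positive multiple of the facet of Lemma 4. The substitution does not change the coefficients of $y_1,\dots,y_m$, which proves the first claim.

Theorem 1 shows that (a) implies (b). The first claim with $d=(2,1)$ shows that (b) implies (a). □

For three or more parallel arcs, no family with 0-1 coefficients on $y$ is therefore exact in general. The CS inequalities still approximate the convex hull, with a factor that does not depend on the number of arcs. The proof uses the bucket rounding of Shmoys and Tardos [12], whose guarantee of $3/4$ is known for budgeted allocation [8]. Lemma 2 turns that guarantee into a statement about the whole polytope.

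**Proposition 2.** *Let $D=D_k$. If $\bar x\in\Delta$ and $0\le\bar y\le u$ satisfy all CS inequalities (3), then $(\bar x,\tfrac34\bar y)\in\operatorname{conv}(X(D_k))$. For every $k\ge2$, the factor $3/4$ is best possible.*

*Proof.* If $\bar x=0$, then $(\bar x,\bar y)\in X(D_k)$, so assume $\bar x\neq0$. Sort all modules by nonincreasing size. In this order, give them consecutive intervals of lengths $\bar x_{ei}$ starting at 0. Call $[h-1,h]$ bucket $h$, for $h=1,\dots,N$, where $N$ is the total length rounded up.

Whenever module $(e,i)$ overlaps bucket $h$ in positive length, join arc $e$ to bucket $h$ by an edge weighted with that length. These weights form a fractional matching in a bipartite multigraph that saturates buckets $1,\dots,N-1$. It is a convex combination of matchings, each of which covers these buckets. We thus obtain a random design $x$ with mean $\bar x$.

By Lemma 2, it suffices to show $\mathbb E\rho_x(S)\ge\frac34\bar y(S)$ for all $S$. If $b_S\le0$, then $\rho_x(S)=u(S)$ and we are done. Otherwise, let $\beta=b_S$ and $Z=\sum_{e,i}\min\{a_{ei},\beta\}x_{ei}$. Then $\rho_x(S)=b+\min\{\beta,Z\}$. By (3) and $\bar y\le u$, we have $\bar y(S)\le b+\mu$, where $\mu=\min\{\beta,\mathbb EZ\}$.

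Let $A_h$ be the largest value of $\min\{a_{ei},\beta\}$ in bucket $h$, and let $A_{N+1}=0$. Bucket $h$ contributes between $A_{h+1}$ and $A_h$ to $Z$. Hence $\ell\le Z\le\ell+\beta$, where $\ell=\sum_{h\ge2}A_h$. If $\ell\ge\beta$, then again $\rho_x(S)=u(S)$. Otherwise, concavity of $\min\{\beta,\cdot\}$ on $[\ell,\ell+\beta]$ gives
$$\mathbb E\min\{\beta,Z\}\ge\ell+(\mu-\ell)\Big(1-\frac\ell\beta\Big)=\mu-\frac{\ell(\mu-\ell)}\beta\ge\mu-\frac{\mu^2}{4\beta}\ge\frac34\mu.$$
This proves the first claim.

For sharpness, take $m=1$, $u_1=2$ and the knapsack constraint $y_1\le x_1+2z_1$, with $x_1$ and $z_1$ on different arcs. Any further arcs have no capacity. The point $(x_1,z_1,y_1)=(1,\frac12,2)$ satisfies (3). Inequality (6) with $J=[1,2]$ reads $y_1\le1+z_1$, which allows only $y_1\le\frac32$ when $z_1=\frac12$. □
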